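# Drawing from the Distribution of a Shrinkage-Type Estimator: Impossibility Results and Sharp Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leeb and Pötscher (2006) showed that the distributions of some common shrinkage-type estimators cannot be estimated uniformly consistently. We study an easier task: computing from the data a single draw from the distribution of the estimation error. This amounts to estimating that distribution without bias by a random probability measure. The setting is Gaussian regression with $k$ coefficients, known variance, and prediction loss. For an integrable function of the least-squares estimator, the task is impossible unless the function is affine. It is possible for certain split-sample estimators that dominate least squares when $k\ge3$. If $m$ independent draws can be computed, the risk is everywhere at least $m/(1+\sqrt m)^2$ times that of least squares, and this constant is sharp. For fixed $m$ and $k\to\infty$ we find the corresponding minimax risk over balls with radius of order $\sqrt k$. It is attained, for all such radii at once, by estimators that dominate least squares for large $k$. Parallel results hold for draws that are exchangeable with the true error.

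## 1. INTRODUCTION

The distribution of a shrinkage-type estimator depends on the unknown parameter, so it has to be estimated if it is to be reported. Leeb and Pötscher (2006) proved that this cannot be done uniformly consistently for the Lasso or for hard thresholding, and they obtained the same conclusion for the risk of the James–Stein estimator. Their bounds exploit the oscillation of the estimand between parameter values that the data cannot tell apart. Further thresholding estimators are treated in Pötscher and Leeb (2009). Beran (1997) relates bootstrap consistency to local asymptotic equivariance, and hence to the convolution theorem.

Oscillation does not prevent unbiased estimation. Indeed, Stein's (1981) formula estimates the James–Stein risk without bias. We therefore ask how far the impossibility results for the distribution extend if we only demand one random vector, or $m$ independent ones, with the same distribution as the estimation error. One such draw gives a nonnegative unbiased risk estimate for every nonnegative loss function of the error. In Gaussian regression with known variance, the answer has three parts.

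1. Among integrable functions of the least-squares estimator, only affine ones admit even one draw (Theorem 2.1). Without integrability there are exceptions, which we classify in dimension one (Theorem 2.3).
2. The impossibility does not extend to all estimators. For every $m$ and every $k\ge3$, some estimator that dominates least squares admits $m$ exact draws. However, $m$ draws force all standard errors to be at least $\sqrt m/(1+\sqrt m)$ times those of least squares (Theorem 3.1). One draw thus allows standard errors to be halved, and no more.
3. As $k\to\infty$, we obtain the exact counterpart of Pinsker's (1980) bound for balls under this constraint (Theorem 3.4). The constraint costs nothing to first order precisely when the bound on the signal-to-noise ratio is at least $\sqrt m$.

Nonexistence results for unbiased estimators are given by Liu and Brown (1993) for singular problems and by Hirano and Porter (2012) for nondifferentiable functionals. Our results need no irregularity of the estimand. On the positive side, the closest work is that of Tian (2020) and Oliveira, Lei, and Tibshirani (2021), who estimate the quadratic risk of a rule without bias at an inflated noise level. We use the same device for splitting a Gaussian observation, called data fission by Leiner, Duan, Wasserman, and Ramdas (2021). That generating observations can be easier than learning their distribution is the theme of sample amplification (Axelrod, Garg, Han, Sharan, and Valiant, 2022), where the target is the distribution of the data. Two proof techniques are also borrowed. Analytic continuation in the parameter comes from Bickel's proof of the convolution theorem (see Bickel, Klaassen, Ritov, and Wellner, 1993). Integrating the Cramér–Rao inequality against a prior is classical (see Brown and Gajek, 1990).

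Section 2 treats functions of the least-squares estimator, Section 3 treats general estimators, and Section 4 concludes. Proofs are collected in the Appendixes.

## 2. FUNCTIONS OF THE LEAST-SQUARES ESTIMATOR

### 2.1. The Model

Consider a Gaussian regression with an $n\times k$ design matrix $D$ of rank $k$, coefficient vector $\beta$, and error variance one. Put $X=(D'D)^{1/2}\hat\beta_{LS}$ and $\theta=(D'D)^{1/2}\beta$, so that
$$X\sim N(\theta,I_k),\qquad \theta\in\mathbb R^k .$$
Estimators and statistics may depend on $X$ and on independent auxiliary randomization. If $n>k$, the least-squares residuals can supply this randomization.

For an estimator $T$ of $\theta$, let $L_\theta$ be the distribution of $T-\theta$ and $F_\theta$ its c.d.f. The risk is $R(T,\theta)=E_\theta|T-\theta|^2$, where $|\cdot|$ is the Euclidean norm. Least squares has risk $k$.

**DEFINITION.** *The estimator $T$ is $m$-simulable if there is a statistic $(S_1,\dots,S_m)$ whose distribution is the product measure $L_\theta^{m}$ under every $\theta$. For $m=1$ we say simulable.*

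The requirement concerns the unconditional distribution of the draws $S_j$. They need not be independent of $T$.

Call an estimator $\hat L$ of $L_\theta$, or its c.d.f. $\hat F$, *proper* if its values are probability distributions. Bootstrap, subsampling, and plug-in estimators are proper. A proper estimator with $E_\theta\hat L=L_\theta$ for all $\theta$ exists if and only if $T$ is simulable. In one direction, draw $S$ from $\hat L$. In the other, let $\hat L$ be the conditional distribution of $S$ given $X$.

### 2.2. Only Affine Estimators Admit a Draw

**THEOREM 2.1.** *Let $d:\mathbb R^k\to\mathbb R^k$ be locally integrable, as is the case if $E_\theta|d(X)|<\infty$ for some $\theta$. Then $d(X)$ is simulable if and only if*
$$d(x)=Ax+c\ \text{ a.e.},\qquad\text{with } A+A'-I_k\text{ positive semidefinite}.\tag{1}$$

The impossibility persists locally and asymptotically.

**COROLLARY 2.2.** *Let $d$ be locally integrable and not of the form (1), let $T=d(X)$, and let $U\subseteq\mathbb R^k$ be nonempty and open. No sequence of proper estimators satisfies $E_\theta\hat L_n\to L_\theta$ weakly for every $\theta\in U$. Consequently, if $d_n\to d$ a.e. and $F_{n,\theta}$ is the c.d.f. of $d_n(X)-\theta$, then*
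$$\liminf_{n\to\infty}\ \inf_{\hat F\ \mathrm{proper}}\ \sup_{\theta\in U}\ \sup_{t\in\mathbb R^k}\ |E_\theta\hat F(t)-F_{n,\theta}(t)|>0.\tag{2}$$

Suppose $D'D/n$ converges to a positive definite matrix. Balls in $\theta$ then correspond to $n^{-1/2}$-neighborhoods in $\beta$. The corollary covers the James–Stein estimator, which is not affine. It also covers the Lasso with $\lambda_n/\sqrt n\to\lambda\in(0,\infty)$, and hard thresholding with standardized threshold tending to a limit in $(0,\infty]$. In both cases $d$ vanishes near the origin, which (1) excludes.

**Remark 2.1.** For hard thresholding and the orthogonal-design Lasso, the formulas in Leeb and Pötscher (2006) show that $\theta\mapsto F_\theta(t)$ has jumps. A jump already rules out unbiased estimation at that $t$. This argument does not apply when $F_\theta(t)$ is smooth in $\theta$, whereas Theorem 2.1 covers every locally integrable nonaffine rule.

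### 2.3. The Integrability Condition

A *Pick function* is an analytic function $\psi$ on the upper half-plane with $\operatorname{Im}\psi\ge0$. It has finite nontangential boundary values $\psi(x)$ for almost every real $x$.

**THEOREM 2.3.** *Let $k=1$ and let $d:\mathbb R\to\mathbb R$ be measurable. Then $d(X)$ is simulable if and only if $d(x)=x/2+\psi(x)$ a.e. for a Pick function $\psi$ whose boundary values are real a.e.*

Such functions appear in Letac's (1977) study of maps that preserve Cauchy laws. An example is the one-dimensional analogue $d(x)=x-c/x$, $c>0$, of the James–Stein rule. The proof gives, for every $\theta$,
$$X-\frac cX-\theta\ \overset{d}{=}\ Z-\frac{E_1+\dots+E_N}{X}.$$
Here $Z$ is standard normal, $N$ is Poisson with mean $c$, the $E_j$ are standard exponential, and all are independent of each other and of $X$. Thus integrability cannot be dropped from Theorem 2.1.

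## 3. SHARP RISK BOUNDS FOR GENERAL ESTIMATORS

Throughout this section,
$$\kappa_m=\frac{\sqrt m}{1+\sqrt m}.$$

### 3.1. A Finite-Sample Bound

**THEOREM 3.1.** *If $T$ is $m$-simulable, then*
$$\big|E_\theta e^{iu'(T-\theta)}\big|\le \exp(-\kappa_m^2|u|^2/2)\qquad\text{for all }\theta,u\in\mathbb R^k.\tag{3}$$
*Hence $L_\theta$ has a density bounded by $(2\pi\kappa_m^2)^{-k/2}$, the covariance matrix of $T$ is at least $\kappa_m^2I_k$ whenever it exists, and $R(T,\theta)\ge\kappa_m^2k$. The estimator $\kappa_mX$ is $m$-simulable and attains equality in (3).*

In particular, no simulable estimator sets a coefficient to zero with positive probability.

The estimator $\kappa_mX$ has unbounded risk. To obtain better examples, let $0<p<1$, take an independent $Z\sim N(0,I_k)$, and put
$$X_1=X+\sqrt{(1-p)/p}\;Z,\qquad X_2=X-\sqrt{p/(1-p)}\;Z.\tag{4}$$
Then $X_1\sim N(\theta,I_k/p)$ and $X_2\sim N(\theta,I_k/(1-p))$ are independent, and $X=pX_1+(1-p)X_2$. Consider estimators
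$$T=g(X_1)+(1-a(X_1))X_2\tag{5}$$
with measurable $g:\mathbb R^k\to\mathbb R^k$ and $a:\mathbb R^k\to\mathbb R$.

**LEMMA 3.2.** *Let $0<p<1/m$ and $q=1/m-p$. The estimator (5) is $m$-simulable if*
$$0\le a(\cdot)\le \bar a(p):=\frac{\sqrt q}{\sqrt q+\sqrt{1-p}}.$$

Note that $\bar a(p)\le1-\kappa_m$, that $\bar a(p)\to1-\kappa_m$ as $p\to0$, and that $p\le\bar a(p)$ for $p\le1/(m+1)$.

**Example 3.1** (Domination for every $k\ge3$). Let $p=1/(m+1)$, and let $J(X_1)=\{1-(k-2)/(p|X_1|^2)\}X_1$ be the James–Stein estimator based on $X_1$. By Lemma 3.2, $T=pJ(X_1)+(1-p)X_2$ is $m$-simulable. Independence and the James–Stein risk formula give
$$R(T,\theta)=k-(k-2)^2E_\theta|X_1|^{-2}<k .$$
For $m=1$ the estimator is $(J(X_1)+X_2)/2$, and $(J(X_1)-X_2)/2$ is an exact draw. This is the sign-change argument behind half-sample methods (cf. Hartigan, 1969).

**Example 3.2** (Sharpness under bounded risk). For $p\le1/(m+1)$, let $T=(1-\bar a(p))X_2$ if $|X_1|\le M$, and $T=X$ otherwise. By Lemma 3.2 this estimator is $m$-simulable. Its risk is at most $k+P_\theta(|X_1|\le M)\{k/(1-p)+|\theta|^2\}$, which is bounded in $\theta$. Letting first $M\to\infty$ and then $p\to0$ gives $R(T,0)\to\kappa_m^2k$, for every $k\ge1$.

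### 3.2. Many Parameters

We now allow approximate draws. With $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$, define
$$\delta_m(T,\Theta)=\inf_{(S_1,\dots,S_m)}\ \sup_{\theta\in\Theta}\ \|\mathrm{Law}_\theta(S_1,\dots,S_m)-L_\theta^m\|_{TV}.$$

**THEOREM 3.3.** *Fix $m$ and $0<v<\kappa_m^2$, and let $\rho_k\to\infty$. There are numbers $\varepsilon_k\to0$ such that, for every estimator $T$ in dimension $k$ and all $\theta_0,c\in\mathbb R^k$,*
$$\delta_m\big(T,\{\theta:|\theta-\theta_0|\le\rho_k\}\big)\ \ge\ P_{\theta_0}\big(|T-c|^2\le vk\big)^m-\varepsilon_k.\tag{6}$$

The estimator $\kappa_mX$ shows that (6) fails for $v>\kappa_m^2$.

The James–Stein estimator has risk 2 at the origin, so for this estimator the right-hand side of (6) tends to one when $\theta_0=c=0$. Thus, for any proper estimators $\hat L$, the largest bias $|E_\theta\hat L(A)-L_\theta(A)|$ over events $A$ and $|\theta|\le\rho_k$ tends to one.

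For $0<\kappa<1$ and $s\ge0$, put
$$r(\kappa,s)=\min_{0\le w\le1-\kappa}\{(1-w)^2+w^2s\}=\begin{cases}\kappa^2+(1-\kappa)^2s,& s\le\kappa/(1-\kappa),\\[2pt] s/(1+s),& s\ge\kappa/(1-\kappa).\end{cases}$$
Let $B_k(s)=\{\theta\in\mathbb R^k:|\theta|^2\le ks\}$.

**THEOREM 3.4.** *Fix $m$ and let $\kappa=\kappa_m$.*

*(i) If $s>0$ and $\delta_m(T_k,B_k(s))\to0$, then*
$$\liminf_{k\to\infty}\ \sup_{\theta\in B_k(s)}R(T_k,\theta)/k\ \ge\ r(\kappa,s).\tag{7}$$

*(ii) There are $m$-simulable estimators $T_k^*$ such that*
$$\sup_{\theta\in\mathbb R^k}\left|\frac{1-R(T_k^*,\theta)/k}{1-r(\kappa,|\theta|^2/k)}-1\right|\to0.\tag{8}$$
*They attain the bound (7) for every $s>0$. For all sufficiently large $k$, they satisfy $R(T_k^*,\theta)<k$ for every $\theta$.*

The unconstrained limit is $s/(1+s)$ (Pinsker, 1980), and it agrees with $r(\kappa_m,s)$ exactly when $s\ge\sqrt m$. For one draw and $s\le1$, the constrained limit is $(1+s)/4$.

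### 3.3. Draws That Are Exchangeable with the Error

Call $T$ *$m$-exchangeable* if there are statistics $S_1,\dots,S_m$, computed jointly with $T$, such that $(T-\theta,S_1,\dots,S_m)$ is exchangeable under every $\theta$. This is the property used in exact Monte Carlo tests (Besag and Clifford, 1989). For every norm $\|\cdot\|$, the set
$$\{\vartheta:\|T-\vartheta\|\le\max_j\|S_j\|\}$$
then covers $\theta$ with probability at least $m/(m+1)$. Equality holds if ties are broken at random.

**THEOREM 3.5.** *Fix $m$ and let $\kappa=m/(m+1)$.*

*(i) If $T$ is $m$-exchangeable and has finite risk on an open set, then $\operatorname{Cov}_\theta(T)\ge\kappa^2I_k$ on that set.*

*(ii) The estimator (5) is $m$-exchangeable if $0\le a(\cdot)\le1/(m+1)$. This includes Example 3.1.*

*(iii) With this value of $\kappa$, every sequence of $m$-exchangeable estimators satisfies (7) for every $s>0$, and some such sequence satisfies (8).*

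For confidence sets constructed in this way, the smallest attainable ratio of standard errors to those of least squares therefore equals the confidence level.

## 4. CONCLUSION

For integrable nonaffine functions of the least-squares estimator, the impossibility found by Leeb and Pötscher (2006) extends to producing a single draw. For general estimators it becomes a sharp limit on the amount of shrinkage.

Our bounds concern the whole distribution and proper estimators of it. They therefore complement the bounds of Leeb and Pötscher, which hold for arbitrary estimators of the c.d.f. at a fixed point. We have not determined the value of the left-hand side of (2). Nor have we found, for fixed $k$, the smallest risk at the origin among simulable estimators that dominate least squares.

## APPENDIX A: Proofs for Section 2

If $f$ is measurable and $|f|\le1$, then $\theta\mapsto E_\theta f(X)$ extends to an entire function on $\mathbb C^k$. Taking the modulus of the Gaussian density gives
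$$|E_{\theta+iy}f(X)|\le e^{|y|^2/2},\qquad \theta,y\in\mathbb R^k.\tag{A.1}$$

We use three classical facts (see Duren, 1970, and Donoghue, 1974, for the last two).

**(F1)** *Three-lines theorem.* If $H$ is bounded and continuous on a closed horizontal strip and analytic inside, then $\log\sup_x|H(x+iy)|$ is convex in $y$.

**(F2)** Such an $H$ is the Poisson integral of its boundary values. The Poisson integral of bounded measurable boundary data has these data as nontangential limits a.e. A bounded analytic function on an open strip is determined by its nontangential limits on any boundary set of positive measure.

**(F3)** A Pick function has finite nontangential limits a.e. and can be written as
$$\psi(z)=\alpha z+\gamma+\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\mu(dt),$$
with $\alpha\ge0$, $\gamma\in\mathbb R$, and a positive measure $\mu$ satisfying $\int(1+t^2)^{-1}\mu(dt)<\infty$. Moreover,
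$$\pi\,\mu((x_1,x_2))\le\liminf_{y\downarrow0}\int_{x_1}^{x_2}\operatorname{Im}\psi(x+iy)\,dx.$$

**Proof of Theorem 2.3.** Let $\phi_\epsilon$ be the $N(0,\epsilon)$ density. For $\tau>0$ put $f_\tau(x)=\exp\{i\tau(d(x)-x)\}$. The function $f_\tau*\phi_\epsilon$ is entire and bounded on horizontal strips. Completing the square gives
$$(f_\tau*\phi_1)(\theta+i\tau)=e^{\tau^2/2}E_\theta e^{i\tau(d(X)-\theta)}.\tag{A.2}$$

*Necessity.* Let $S$ be a draw and put $h_\tau(x)=E(e^{i\tau S}\mid X=x)$. By (A.2), the identity
$$(f_\tau*\phi_\epsilon)(\theta+i\tau)=e^{\tau^2/2}(h_\tau*\phi_\epsilon)(\theta),\qquad\theta\in\mathbb R,$$
holds for $\epsilon=1$. For $0<\epsilon<1$, its two sides are bounded, continuous, and have the same convolution with $\phi_{1-\epsilon}$. They are therefore equal, by completeness of the normal location family. Now (F1) gives $|(f_\tau*\phi_\epsilon)(x+iy)|\le e^{\tau y/2}$ for $0\le y\le\tau$.

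Let $\epsilon\to0$. The boundary values converge boundedly and a.e., to $f_\tau$ on the lower edge and to $e^{\tau^2/2}h_\tau$ on the upper edge. By (F2), $f_\tau*\phi_\epsilon$ converges boundedly on $\Sigma_\tau=\{0<\operatorname{Im}z<\tau\}$ to the Poisson integral $H_\tau$ of these limits. Hence $H_\tau$ is analytic, has boundary values $f_\tau$ a.e. on $\mathbb R$, and satisfies
$$|H_\tau(z)|\le e^{\tau\operatorname{Im}z/2}.\tag{A.3}$$

If $l\tau'=j\tau$ for positive integers $j,l$, then $f_{\tau'}^l=f_\tau^j$. By (F2),
$$H_{\tau'}^l=H_\tau^j\quad\text{on }\Sigma_\tau\cap\Sigma_{\tau'}.\tag{A.4}$$
Take $j=l+1$, so that $\Sigma_\tau\subset\Sigma_{\tau'}$. Then (A.4) shows that the order of any zero of $H_\tau$ is divisible by $l$. As $l$ is arbitrary and $H_\tau\not\equiv0$, there are no zeros.

For rational $\tau>0$, (A.4) shows that the functions $H_\tau'/(i\tau H_\tau)$ agree on their common domains. Together they form the derivative of an analytic function $G$ on the upper half-plane. Normalize $G$ so that $e^{iG}=H_1$ on $\Sigma_1$. Then $H_\tau=c_\tau e^{i\tau G}$ for constants $c_\tau$, and $|c_\tau|=1$ by (A.4). By (A.3), $\psi(z)=G(z)+z/2$ is a Pick function.

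Passing to the boundary, we find that for almost every $x$,
$$\exp\{i\tau(d(x)-x/2-\psi(x))\}=c_\tau\quad\text{for all rational }\tau>0.$$
Thus $d(x)-x/2-\psi(x)$ is real, and it takes the same value at any two such points. Absorbing this constant into $\psi$ gives the representation.

*Sufficiency.* For $\tau>0$ put $h_\tau(x)=\exp\{-i\tau x/2+i\tau\psi(x+i\tau)\}$. By (F3), the exponent equals
$$i\tau(\alpha x+\gamma-x/2)-\alpha\tau^2+\int\Big(\frac1{1-i\tau/(t-x)}-1-\frac{i\tau t}{1+t^2}\Big)\mu(dt)$$
whenever $x$ is not one of the countably many atoms of $\mu$.

If $\mu$ has compact support, this expression, read for all real $\tau$, is the logarithm of a characteristic function. It belongs to the sum of a constant, a $N(0,2\alpha)$ variable, and a compound Poisson variable. The latter has jumps $E/(t-x)$, with $E$ standard exponential and $t$ occurring with intensity $\mu$. For general $\mu$, the integral over $|t|\le M$ converges locally uniformly in $\tau$ as $M\to\infty$, because the integrand is $O(t^{-2})$. Lévy's continuity theorem then shows that $\tau\mapsto h_\tau(x)$ again extends to a characteristic function. Let $S$ have this characteristic function given $X=x$.

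The function $H(z)=\exp\{i\tau(\psi(z)-z/2)\}$ is bounded for $0<\operatorname{Im}z\le\tau$. It has boundary values $f_\tau$ on $\mathbb R$, and $H(x+i\tau)=e^{\tau^2/2}h_\tau(x)$. Cauchy's theorem and dominated convergence give
$$(f_\tau*\phi_1)(\theta+i\tau)=\int H(x+i\tau)\phi_1(\theta-x)\,dx=e^{\tau^2/2}E_\theta e^{i\tau S}.$$
By (A.2), $S$ has distribution $L_\theta$. The example in Section 2.3 is the case $\alpha=1/2$, $\gamma=0$, with $\mu$ a mass $c$ at zero. ∎

**LEMMA A.1.** *A Pick function whose boundary values are real a.e. and locally integrable has the form $\alpha z+\gamma$ with $\alpha\ge0$.*

**Proof.** Choose $x_1<x_2$ at which $\psi$ has finite nontangential limits. For $M>0$, the function $\psi_M=iM\psi/(\psi+iM)$ is analytic and satisfies $|\psi_M|\le\min(M,|\psi|)$. By Cauchy's theorem and bounded convergence, its integral around the rectangle $[x_1,x_2]\times[0,y]$ vanishes. Since $\psi$ is integrable on the base and bounded on the other three sides, we may let $M\to\infty$. This gives
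$$\int_{x_1}^{x_2}\psi(x+iy)\,dx=\int_{x_1}^{x_2}\psi(x)\,dx+O(y)\qquad\text{as }y\downarrow0.$$
The integral on the right is real, so $\mu((x_1,x_2))=0$ by (F3). Such intervals exhaust $\mathbb R$, and hence $\mu=0$. ∎

**Proof of Theorem 2.1.** Under (1), let $S=(A-I_k)X+c+W$ with an independent $W\sim N(0,A+A'-I_k)$. Then $S\sim N((A-I_k)\theta+c,AA')=L_\theta$.

Conversely, let $S$ be a draw and fix a unit vector $e$. Write $X=Ye+X^\perp$ with $X^\perp$ orthogonal to $e$, and put $\vartheta=e'\theta$. For fixed $\vartheta$ and $\tau$, the function
$$x^\perp\mapsto E_\theta\big[\exp\{i\tau(e'd(X)-\vartheta)\}-\exp(i\tau e'S)\mid X^\perp=x^\perp\big]$$
is bounded and depends on $\theta$ only through $\vartheta$. It has expectation zero whatever the mean of $X^\perp$, so it vanishes a.e. by completeness. Apply this for rational $(\vartheta,\tau)$ and use continuity in $(\vartheta,\tau)$. It follows that, for almost every $x^\perp$, the one-dimensional rule $y\mapsto e'd(ye+x^\perp)$ is simulable.

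By Fubini's theorem this rule is also locally integrable for almost every $x^\perp$. Theorem 2.3 and Lemma A.1 show that it is a.e. affine with slope at least $1/2$. Hence, in the sense of distributions,
$$\partial_e^2(e'd)=0\quad\text{and}\quad\partial_e(e'd)\ge1/2\qquad\text{for every unit vector }e.\tag{A.5}$$

Mollification preserves (A.5), and the class (1) is closed under local $L^1$ convergence. We may therefore assume that $d$ is smooth. Polarizing the first relation in (A.5) gives
$$\partial_j\partial_ld_i+\partial_i\partial_ld_j+\partial_i\partial_jd_l=0\quad\text{for all }i,j,l.\tag{A.6}$$
Differentiating once more shows that any three of the four quantities
$$\partial_j\partial_l\partial_hd_i,\quad\partial_i\partial_l\partial_hd_j,\quad\partial_i\partial_j\partial_hd_l,\quad\partial_i\partial_j\partial_ld_h$$
sum to zero. So all four vanish, and $d$ is a polynomial of degree at most two.

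Now $\partial_e(e'd)$ is affine and bounded below, hence constant. By polarization, $\partial_l(\partial_jd_i+\partial_id_j)=0$. Then (A.6) gives $\partial_i\partial_jd_l=0$. Thus $d(x)=Ax+c$, and (A.5) gives $e'Ae\ge1/2$ for every unit vector $e$. ∎

**Proof of Corollary 2.2.** Suppose such a sequence exists, draw $S_n$ from $\hat L_n$, and fix $\theta_0\in U$. Under $\theta_0$ the pairs $(X,S_n)$ are tight, so a subsequence converges in distribution to some $(X,S)$. The conditional distribution of $S$ given $X$ defines a statistic.

The likelihood ratio $\Lambda_\theta=dP_\theta/dP_{\theta_0}$ is continuous, and $\Lambda_\theta(X)$ has a fixed integrable distribution. For bounded continuous $f$, uniform integrability gives, along the subsequence,
$$E_\theta f(S_n)=E_{\theta_0}f(S_n)\Lambda_\theta(X)\to E_{\theta_0}f(S)\Lambda_\theta(X)=E_\theta f(S).$$
Hence $E_\theta e^{iu'S}=e^{-iu'\theta}E_\theta e^{iu'd(X)}$ for $\theta\in U$. Both sides are entire in $\theta$, so the identity holds for all $\theta$. This contradicts Theorem 2.1.

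If (2) failed, there would be proper estimators along a subsequence whose expected c.d.f.s differ from $F_{n,\theta}$ by $o(1)$ for every $\theta\in U$. Since $F_{n,\theta}\to F_\theta$ weakly, this contradicts the first claim. ∎

## APPENDIX B: Proofs for Section 3

**Proof of Theorem 3.1.** Write $\kappa=\kappa_m$ and fix $\theta$ and $u$. The function
$$H(z)=e^{-iu'(\theta+zu)}\,E_{\theta+zu}\,e^{iu'T},\qquad z\in\mathbb C,$$
is entire. By (A.1),
$$\log|H(x+iy)|\le|u|^2(y+y^2/2).$$
For real $z$, simulability gives $H(z)^m=E_{\theta+zu}\exp(iu'\sum_jS_j)$. This identity extends to all $z$, so (A.1) also yields
$$\log|H(x+iy)|\le|u|^2y^2/(2m).$$
Use the first bound at $y=-\kappa$ and the second at $y=\kappa\sqrt m$. Since $0=\kappa(-\kappa)+(1-\kappa)\kappa\sqrt m$, (F1) gives
$$\log|H(0)|\le|u|^2\{\kappa(\kappa^2/2-\kappa)+(1-\kappa)\kappa^2/2\}=-\kappa^2|u|^2/2.$$
This is (3). Fourier inversion gives the density bound. Expanding (3) to second order at $u=0$ gives the covariance bound, and hence the risk bound.

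Finally, iterating (4) splits $X$ into independent normal vectors with mean $\theta$ and any prescribed positive precisions that sum to one. With independent $V_1,\dots,V_m\sim N(\theta,mI_k)$ obtained in this way, the vectors $-(1-\kappa)V_j$ are draws for $\kappa X$, because $m(1-\kappa)^2=\kappa^2$. ∎

**Proof of Lemma 3.2.** Given $X_1$, and with $g$ and $a$ evaluated at $X_1$,
$$T-\theta\sim N\big(g-a\theta,\ (1-a)^2(1-p)^{-1}I_k\big).\tag{B.1}$$
Since $m(p+q)=1$, we can split $X$ afresh into independent $Y_j\sim N(\theta,I_k/p)$ and $V_j\sim N(\theta,I_k/q)$, $1\le j\le m$. With $a_j=a(Y_j)$ and independent standard normal vectors $Z_j$, put
$$S_j=g(Y_j)-a_jV_j+\Big\{\frac{(1-a_j)^2}{1-p}-\frac{a_j^2}q\Big\}^{1/2}Z_j.$$
The expression in braces is nonnegative because $0\le a_j\le\bar a(p)$. The $S_j$ are independent. Given $Y_j$, the vector $S_j$ has distribution (B.1) with $g$ and $a$ evaluated at $Y_j$. Since $Y_j$ is distributed as $X_1$, the claim follows. ∎

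**Proof of Theorem 3.3.** Known translations of $X$, $T$, and the $S_j$ reduce the problem to $\theta_0=c=0$. Put $\rho=\min(\rho_k/2,k^{1/5})$ and $\eta=\rho^2/k$, and give $\theta$ the prior $N(0,\eta I_k)$. Then $|\theta|\le\rho_k$ with probability tending to one. All remainder terms below are uniform in the statistics involved.

*Step 1.* We can write
$$\theta=\frac{\eta}{1+\eta}X+\Big(\frac\eta{1+\eta}\Big)^{1/2}\xi,$$
where $\xi$ is standard normal and independent of $X$ and of the randomization. For any $\mathbb R^k$-valued statistic $V$, the ratio $\xi'V/|V|$ is standard normal given $V\ne0$. Also $|X|=\sqrt k(1+o_P(1))$ and $\sqrt\eta=\eta\sqrt k/\rho$. Therefore
$$|\theta'V|\le\eta\sqrt k\,|V|\,(1+o_P(1)).\tag{B.2}$$

*Step 2.* Let $M=E_0[TT'\,1(|T|^2\le vk)]$, so that $\operatorname{tr}M\le k$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $M$ with eigenvalues at most $\sqrt k$. Its rank is at least $k-\sqrt k$, so $|\Pi\theta|^2=\eta k(1+o_P(1))$.

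Given $\theta$, let $(X^{(j)},T_j)$, $1\le j\le m$, be independent copies of $(X,T)$. Let $\mathcal E$ be the event that $|T_j|^2\le vk$ for all $j$. Under $\theta=0$ and for $i\ne j$,
$$E_0[(T_i'\Pi T_j)^2\,1_{\mathcal E}]\le\operatorname{tr}\{(\Pi M\Pi)^2\}\le k^{3/2}.$$
Under the prior, $(X^{(1)},\dots,X^{(m)})$ is centered normal. Its covariance matrix has $k$ eigenvalues equal to $1+m\eta$, and the others equal one. Its Kullback–Leibler divergence from the distribution under $\theta=0$ is at most $km^2\eta^2/4\to0$. The total variation distance therefore tends to zero. Hence, under the prior,
$$P(\mathcal E)=P_0(|T|^2\le vk)^m+o(1),\qquad T_i'\Pi T_j\,1_{\mathcal E}=o_P(k)\quad(i\ne j).$$

*Step 3.* Put $W=\Pi\sum_j(T_j-\theta)$. Apply (B.2) to each $\Pi T_j$, and use Step 2 and $|\theta|=o_P(\sqrt k)$. On $\mathcal E$ we obtain
$$-\theta'W\ge\eta k\{m(1-\sqrt v)-o_P(1)\},\qquad |W|\le\sqrt k\{\sqrt{mv}+o_P(1)\}.$$
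Since $v<\kappa_m^2$, we can choose $\lambda$ with $1<\lambda<m(1-\sqrt v)/\sqrt{mv}$. Define
$$A_\theta=\Big\{(e_1,\dots,e_m):\ -\theta'\Pi\sum_je_j>\lambda\eta\sqrt k\,\Big|\Pi\sum_je_j\Big|\Big\}.$$
The prior mean of $L_\theta^m(A_\theta)$ is at least $P(\mathcal E)-o(1)$. For any statistic $(S_1,\dots,S_m)$, (B.2) with $V=\Pi\sum_jS_j$ shows that the prior mean of $P_\theta((S_1,\dots,S_m)\in A_\theta)$ is $o(1)$. Subtracting, and discarding the event $|\theta|>\rho_k$, proves (6). ∎

**LEMMA B.1.** *Let $0<s_0<s$ and $0<v<1$. Suppose that $T_k$ has finite risk on $B_k(s)$ and that $\operatorname{tr}\operatorname{Cov}_\theta(T_k)\ge k(v-o(1))$ uniformly on $B_k(s_0)$. Then*
$$\liminf_{k\to\infty}\sup_{\theta\in B_k(s_0)}R(T_k,\theta)/k\ge r(\sqrt v,s_0).$$

**Proof.** The bias $b(\theta)=E_\theta T_k-\theta$ is smooth in the interior of $B_k(s)$, and
$$k+\operatorname{div}b=E_\theta(T_k-E_\theta T_k)'(X-\theta).$$
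By the Cauchy–Schwarz inequality, $\operatorname{tr}\operatorname{Cov}_\theta(T_k)\ge(k+\operatorname{div}b)^2/k$.

Take the prior density $\pi(\theta)\propto(ks_0-|\theta|^2)_+^j$ with $j=1+\sqrt k$. Under $\pi$, the variable $|\theta|^2/(ks_0)$ has the Beta$(k/2,j+1)$ distribution. This gives
$$\mathcal I:=\int\frac{|\nabla\pi|^2}\pi=\frac{j(k+2j)}{(j-1)s_0}=\frac k{s_0}(1+o(1)).$$
Put $w=-k^{-1}\int\pi\operatorname{div}b=k^{-1}\int b'\nabla\pi$. The Cauchy–Schwarz inequality gives $\int|b|^2\pi\ge k^2w^2/\mathcal I$. Applying Jensen's inequality to the variance bound, we get
$$k^{-1}\int R(T_k,\theta)\pi(\theta)\,d\theta\ \ge\ w^2k/\mathcal I+\max\{v-o(1),(1-w)^2\}.$$
The minimum of the right-hand side over $w\in\mathbb R$ converges to $r(\sqrt v,s_0)$. ∎

**LEMMA B.2.** *Let $0<\kappa<1$ and $p=k^{-1/4}$, and suppose $0<\bar w_k\le1-\kappa$ and $\bar w_k\to1-\kappa$. With $X_1,X_2$ as in (4), put*
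$$\hat s=\frac{|X_1|^2}k-\frac1p,\qquad \hat w=\frac1{\max(1/\bar w_k,\,1+\hat s)},\qquad T_k^*=X-\hat wX_2 .$$
*Then $T_k^*$ satisfies (8).*

**Proof.** Write $s=|\theta|^2/k$ and $w_s=\min\{1-\kappa,1/(1+s)\}$. All limits below are uniform in $\theta$, and $k$ is so large that $p\le1/2$.

We first show that
$$E_\theta(\hat w/w_s-1)^2\to0.\tag{B.3}$$
The variable $\hat s$ has mean $s$ and variance $2/(kp^2)+4s/(kp)$. Hence $(1+\hat s)/(1+s)\to1$ in probability, and so $\hat w/w_s\to1$ in probability. Moreover, $\hat w/w_s\le1+s$ always, and $\hat w/w_s\le2$ if $1+\hat s\ge(1+s)/2$.

The variable $Q=p|X_1|^2$ is noncentral chi-square with $k$ degrees of freedom and noncentrality $pks$. Its moment generating function gives
$$\log Ee^{-t(Q-EQ)}\le t^2k(1+2ps),\qquad t\ge0.$$
Chernoff's bound now yields
$$P_\theta\big(1+\hat s<(1+s)/2\big)\le\exp\Big\{-\frac{p^2k(1+s)^2}{16(1+2ps)}\Big\}\le\exp\{-\sqrt k(1+s)/16\}.$$
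This still tends to zero uniformly after multiplication by $(1+s)^2$, which proves (B.3).

Next, condition on $X_1$ and apply Stein's identity $pE_\theta[\hat w(X_1-\theta)]=E_\theta\nabla\hat w$ to the Lipschitz function $\hat w$ of $X_1$. This gives
$$1-\frac{R(T_k^*,\theta)}k=2E_\theta\hat w-\Big(s+\frac1{1-p}\Big)E_\theta\hat w^2+\frac2kE_\theta\,\theta'\nabla\hat w.\tag{B.4}$$
Where the gradient is nonzero, we have $\nabla\hat w=-2\hat w^2X_1/k$ and
$$|X_1|^2/k=1/\hat w-1+1/p\le1/(p\hat w).$$
Thus $|\theta'\nabla\hat w|\le2\hat w^{3/2}\sqrt{s/p}$. By (B.3) and $(1+s)w_s\le1$, the last term of (B.4) is $O(w_s/(k\sqrt p))=o(w_s)$.

For the same reasons, the first two terms of (B.4) equal $2w_s-(1+s)w_s^2+o(w_s)$. Finally,
$$2w_s-(1+s)w_s^2=1-r(\kappa,s)\ge w_s,$$
which proves (8). ∎

**Proof of Theorem 3.4.** (i) Only those $k$ for which the risk is finite on $B_k(s)$ matter. Fix $0<s_0<s$ and $0<v<\kappa_m^2$. Apply Theorem 3.3 with $\rho_k=(\sqrt s-\sqrt{s_0})\sqrt k$, $\theta_0\in B_k(s_0)$, and $c=E_{\theta_0}T_k$. It gives
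$$\sup_{\theta\in B_k(s_0)}P_\theta(|T_k-E_\theta T_k|^2\le vk)\to0.$$
The assumptions of Lemma B.1 therefore hold. Letting $s_0\uparrow s$ and $v\uparrow\kappa_m^2$ gives (7).

(ii) For large $k$, apply Lemma B.2 with $\bar w_k=\bar a(p)-p$. The resulting estimator has the form (5) with $g(X_1)=pX_1$ and $a=p+\hat w\le\bar a(p)$. By Lemma 3.2 it is $m$-simulable. For the remaining finitely many $k$, take $T_k^*=X$. The final claims follow from (8), because $r(\kappa,\cdot)$ is increasing and less than one. ∎

**Proof of Theorem 3.5.** (i) Put $e_0=T-\theta$ and $e_j=S_j$, and let $\bar e$ be the average of $e_0,\dots,e_m$. By exchangeability, $V=T-m^{-1}\sum_jS_j$ is unbiased for $\theta$ on the open set. The Cramér–Rao inequality gives $\operatorname{Cov}_\theta(V)\ge I_k$. Exchangeability also implies that $e_0-\bar e$ is uncorrelated with $\bar e$. Since $e_0-\bar e=\kappa(V-\theta)$,
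$$\operatorname{Cov}_\theta(T)\ge\operatorname{Cov}_\theta(e_0-\bar e)\ge\kappa^2I_k.$$

(ii) Write $\sigma^2=1/(1-p)$, and evaluate $g$ and $a$ at $X_1$. Put $S_j=g-aX_2+W_j$. Here, given $(X_1,X_2)$, the vectors $W_1,\dots,W_m$ are jointly normal and centered, with
$$\operatorname{Cov}(W_i,W_j)=\sigma^2\{(1-a)1(i=j)-a\}I_k .$$
This is a valid covariance matrix, because $1-a\ge0$ and $1-(m+1)a\ge0$.

Given $X_1$, the vectors $T-\theta,S_1,\dots,S_m$ are jointly normal. Each has mean $g-a\theta$ and covariance matrix $\sigma^2(1-a)^2I_k$, and all cross-covariances equal $-\sigma^2a(1-a)I_k$. They are therefore exchangeable given $X_1$, and hence unconditionally.

(iii) The bound (7) follows from part (i) and Lemma B.1 with $v=\kappa^2$, on letting $s_0\uparrow s$. For (8), apply Lemma B.2 with $\bar w_k=1/(m+1)-p$ for large $k$. The resulting estimator is $m$-exchangeable by part (ii). ∎
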